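# Linear Integration with Bounded Memory Limits the Readout of a Random Walk from Grid Cell Modules

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The position of a moving animal can be read from grid cells by filtering their spikes linearly in time and applying a static nonlinearity. Mosheiff et al. proposed such a readout, together with a code of $N$ cells and $m$ modules whose local mean square error scales as $N^{-(1-2^{-m})}$. Here we prove that this exponent is optimal for all readouts of this kind that store polylogarithmically many bits. We assume Brownian motion, Poisson spiking, smooth positive tuning curves that scale with the grid, and filters of at most polynomial duration. Spacings, orientations, population sizes, weights and the final nonlinearity are arbitrary.

For a fixed number of commensurate modules, we determine the entire tradeoff between error and memory, up to logarithmic factors. With two such modules, linear integration needs about $N$ bits to reach an error of about $1/N$, whereas a nonlinear recurrent decoder needs $O(\log N)$ bits. With polylogarithmic memory and arbitrary lattices, $(1+o(1))\log_2\log N$ modules are necessary and sufficient for linear integration to reach that error. All results are asymptotic in $N$.

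## INTRODUCTION

Grid cells fire periodically in space (Hafting et al., 2005) and form a small number of modules (Stensola et al., 2012). Many theories explain this organization through the range and resolution of the resulting code (Fiete et al., 2008; Mathis et al., 2012; Wei et al., 2015; reviewed by Dorrell and Whittington, 2026). For a static position, limits are known on the range (Vágó and Ujfalussy, 2018) and on the place fields that a perceptron can form from grid inputs (Yim et al., 2021). For moving stimuli, exact and approximate decoders of spike trains have been developed (Huys et al., 2007; Susemihl et al., 2013; Harel et al., 2018).

The closest earlier work is that of Mosheiff et al. (2016). They optimized a nested grid code for a random walk, and showed that an exponential filter decodes a single module with the same local error as the Bayesian decoder. Their Eqs. (2), (3) and (5) give a module of spacing $\lambda$ a resolution proportional to $\lambda^{1/2}N^{-1/4}$, which in turn sets the next spacing. With the largest spacing fixed, $m$ modules therefore yield a local mean square error (MSE)

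$$\Delta^2\propto N^{-(1-2^{-m})}.\tag{1}$$

This is the optimum for one family of codes and one decoding procedure. Could other lattices, other kernels or a more elaborate nonlinearity improve on it? And does linear filtering still match Bayesian decoding when there are several modules?

We show that, with a fixed number of modules and little memory, the answer to both questions is no. To our knowledge, no lower bound covering all such readouts was previously available. The readouts are *linear sketches* in the terminology of streaming algorithms, where exponential gaps between linear and nonlinear memory are known for certain combinatorial problems (Kallaugher and Price, 2020). In our setting the gap arises from the need to count the grid periods that the animal has crossed.

## RESULTS

### Additive readout of a dynamic location

The present position $x$ is uniform in a square of side $L$. The position at *age* $s$, meaning $s$ time units ago, is $Y_s=x+B_s$. Here $B$ is an independent planar Brownian motion with variance $2Ds$ in each coordinate. The past trajectory is not confined to the square.

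A *code* divides $N$ cells among $m$ modules, some of which may be empty. Module $k$ has a hexagonal lattice $\mathcal L_k$ of spacing $\lambda_k$ and arbitrary orientation. We number modules from the finest, so $\lambda_1\le\dots\le\lambda_m$. The code is *commensurate* if $\mathcal L_1\supseteq\dots\supseteq\mathcal L_m$.

Given the trajectory, cell $\mu$ fires as an independent Poisson process with rate $f_\mu(Y_s)$. In coordinates given by two shortest basis vectors of its lattice, $f_\mu=r\,\Omega_\mu$, where $\Omega_\mu$ is $\mathbb Z^2$-periodic and

$$c_0\le \Omega_\mu\le1,\qquad |\widehat\Omega_\mu(n)|\le c_0^{-1}e^{-c_0|n|}\quad(n\in\mathbb Z^2).\tag{2}$$

We fix $c_0>0$ small enough to admit a periodic array of Gaussian fields. Shapes and phases may differ between cells. The parameters $D,r,L$ stay fixed as $N\to\infty$. The natural units of time and length are

$$\frac1{Nr}\qquad\text{and}\qquad \ell=\sqrt{\frac{2D}{Nr}}.$$

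No decoder has an MSE below a constant multiple of $\ell^2$ (Section S1).

An *additive memory with $H$ bits* is a sum over all past spikes,

$$F=\sum_{\text{spikes }(\mu,s)}w(\mu,s).\tag{3}$$

The kernel $w$ is any measurable function with values in an abelian group of order at most $2^H$, such as a bank of integer accumulators. It must vanish at ages beyond $N^{C_0}$ natural units, where $C_0\ge2$ is any fixed constant. An *additive readout* is any function of $F$, possibly randomized.

This class includes the exponential kernel decoder of Mosheiff et al., implemented at finite precision. By (2), the Fourier coefficients of $\log\Omega_\mu$ decay exponentially. Hence $O(\log^2N)$ accumulators per module, each with $O(\log N)$ bits, reproduce all the scores in their Eq. (12) to any fixed inverse-polynomial accuracy, with high probability. Some limit on precision is needed, because one exact real accumulator can store the binned spike history in its digits.

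### Optimal error for a given number of modules

Define

$$M_m(K)=\max\left\{1,\ \frac{(NK)^{2^{-m}}}{\sqrt K}\right\}.\tag{4}$$

Constants, and the meaning of "large $N$", depend only on $D,r,L,c_0,C_0$.

**Theorem 1.** *For large $N$ and all $m,H\ge1$, every additive readout with $H$ bits of a code with $m$ modules has*

$$\mathrm{MSE}\ \ge\ \frac{\ell^2M_m(K)}{(\log N)^{Cm}},$$

*where $K=H$ for commensurate codes and $K=H^4$ for arbitrary codes.*

**Theorem 2.** *Let $N$ be large.*

*(a) For all integers $1\le m\le\log N$ and $H\ge1$, there is a commensurate code with $m$ modules and Gaussian fields, and an additive readout with $O(mH\log N)$ bits, such that*

$$\mathrm{MSE}\le\ell^2M_m(H)(\log N)^C.$$

*(b) For one such code with two modules, an MSE of at most $\ell^2(\log N)^C$ at a prescribed time is attained by a nonlinear decoder that has a clock, reads the spikes once in temporal order, and stores $O(\log N)$ bits.*

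Three consequences follow from (4). In each, errors and memory sizes are understood up to powers of $\log N$.

First, for fixed $m$ and polylogarithmic additive memory, the best MSE over all codes is $N^{-(1-2^{-m})}$. Thus Eq. (1) is optimal, and it is attainable even when errors due to ambiguity are counted.

Second, for fixed $m\ge2$, a commensurate code can reach an MSE of $1/N$ exactly when its additive memory reaches $N^{1/(2^{m-1}-1)}$ bits. Arbitrary codes need at least the fourth root of this amount, which is still exponentially more than the decoder of Theorem 2(b) uses.

| Modules | Best MSE with polylogarithmic additive memory | Additive bits needed for MSE $1/N$ (commensurate codes) |
|---|---|---|
| 1 | $N^{-1/2}$ | unattainable |
| 2 | $N^{-3/4}$ | $N$ |
| 3 | $N^{-7/8}$ | $N^{1/3}$ |
| 4 | $N^{-15/16}$ | $N^{1/7}$ |

Third, reaching $1/N$ with polylogarithmic additive memory requires $N^{2^{-m}}\le(\log N)^{O(m)}$. This forces

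$$m\ge\log_2\log N-O(\log\log\log N).$$

Conversely, $m=\lceil\log_2\log N\rceil$ suffices.

### Origin of the tradeoff

Eq. (4) has a simple heuristic explanation in natural units. Averaging a module of spacing $\lambda'$ for a time $T$ leaves a spiking error $\lambda'/\sqrt T$ and a motion error $\sqrt T$. A finer module of spacing $\lambda$ can remove the motion error, provided that the decoder counts the periods crossed.

An additive memory can do this by storing the phase about once per crossing time $\lambda^2$, which allows $T\approx H\lambda^2$. Resolving one fine period then requires $\lambda'\lesssim\lambda^2\sqrt H$. Iterating up to the arena size, of order $\sqrt N$, gives $\lambda_1\approx M_m(H)$. The finest module has an MSE of about $\lambda_1$.

The lower bound must exclude every other way of counting periods. It uses the fact that trajectories with evenly spread phases produce an almost constant total rate in each cell, even while they move together. Since Eq. (3) is additive, this yields identities between the contributions of trajectories that cross different numbers of periods. An entropy argument turns the identities into indistinguishability.

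### Implications for readout by place cells

The proof produces one displacement that confuses all additive memories of a given size. Put

$$q=\lceil\log^2N\rceil,\qquad\Gamma=q^{2m},$$

and let $P_x$ be the law of $F$ given the present position $x$.

**Proposition 3.** *For large $N$, every code with $m$ modules and every $H\ge1$ admit a vector $z$ with*

$$\ell^2M_m(K)\,\Gamma^{-10}\le|z|^2\le (L/10)^2,$$

*where $K$ is as in Theorem 1, with the following property. For every additive memory with $H$ bits and every $x$, the total variation distance between $P_x$ and $P_{x+z}$ is at most $1/2$.*

This also constrains large populations of place cells. Suppose that each cell's activity is a function of its own additive memory, and that the estimate is the center of the most active cell, with ties broken in a fixed order. Let $\varrho<|z|/2$, and suppose that the cells centered in any disc of radius $\varrho$ hold at most $H/2$ bits together.

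The competition between the discs around $x$ and $x+z$ then depends on an additive memory with $H$ bits. At one of the two positions, the error must exceed $\varrho$ with probability at least $1/4$. Thus the bound depends only on the local memory of such a population.

## DISCUSSION

Within this model, additional modules can substitute for nonlinear recurrence. Two modules suffice for an error near $1/N$ if the decoder counts periods recurrently. A decoder that integrates linearly with little memory approaches this error one module at a time, each module halving the gap in the exponent. The hierarchy of Mosheiff et al. does so at the best possible rate.

Our bounds are consistent with the near-Bayesian performance that they found with ten modules, where the gap in the exponent is only $2^{-10}$. The logarithmic factors are too large to give numerical predictions at biological values of $N$. They also hide the constants that determine the population ratio $2$ and the spacing ratio $\sqrt2$, so the theorems do not test those predictions.

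For incommensurate codes with polynomially large memory, a gap between $H$ and $H^4$ remains open. We have not treated decoders that receive a separate velocity signal, or tuning curves that violate (2).

## EXPERIMENTAL PROCEDURES

### Conventions

From here on we use natural units. Then $B$ is a standard Brownian motion, the arena has side $\Theta(\sqrt N)$, and a cell of module $k$ satisfies

$$c_0/N\le f_\mu\le1/N,\qquad|\nabla f_\mu|\le C/(N\lambda_k).\tag{5}$$

A quantity is *negligible* if it is $O(N^{-A})$ for every fixed $A$. We use Bernstein's inequality in this form: a real compensated Poisson integral with jumps at most $b$ and variance at most $V$ exceeds $t$ in absolute value with probability at most $2\exp[-t^2/(2V+2bt/3)]$.

### Code and additive decoder (proof of Theorem 2a)

The decoder combines coarse-to-fine population vector decoding (Stemmler et al., 2015) with a motion correction like that used for carrier smoothing in satellite navigation (Hatch, 1982).

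*Spacings.* Replacing $H$ by $\min(H,N)$ leaves $M=M_m(H)$ unchanged, so assume $H\le N$. Set $\nu=\log^4N$ and

$$\lambda_1=\nu^3M,\qquad\lambda_{k+1}=\lambda_k\left\lfloor\lambda_k\sqrt H/\nu^2\right\rfloor.$$

Stop at the first index $m'$ with $\lambda_{m'}\ge\nu\sqrt N$. The quantity $\lambda_k\sqrt H/(2\nu^2)$ starts above $(NH)^{2^{-m}}$ and is at least squared at each step, so $m'\le m$.

*Cells.* Give these modules a common orientation. Each receives $n^2$ cells, where $n=\lfloor\sqrt{N/m}\rfloor$. The cells have one Gaussian shape $\Omega$, with phases on a regular $n\times n$ array. Remaining cells are ignored.

We treat the two lattice directions separately. Let $y(s)$ be one coordinate of $Y_s$ in the basis of unit vectors along these directions. Let $\theta_\mu\in[0,1)$ be the corresponding phase of cell $\mu$, and write $\omega(t)=\exp(2\pi\sqrt{-1}\,t)$.

*Population vectors.* Let $I$ be an interval with $\nu^3\le|I|\le N^2$. Let $c(s)$ have modulus one and be determined by the trajectory and the spikes of modules other than $k$. Apart from an event of negligible probability,

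$$\Big|\sum_{\text{spikes of module }k\text{ in }I}c(s)\,\omega(\theta_\mu)-a\int_Ic(s)\,\omega\big(y(s)/\lambda_k\big)\,ds\Big|\le\sqrt{|I|}\log^2N,\tag{6}$$

where $a=n^2\widehat\Omega(1,0)/N\ge 1/(C\log N)$. Indeed, summing over phases selects the Fourier modes congruent to $(1,0)$ modulo $n$. All but $(1,0)$ itself contribute negligibly, and Bernstein's inequality bounds the fluctuation. If the integrand stays in an arc of length $o(1)$, the argument of the sum is therefore within $O(\log^3N/\sqrt{|I|})$ of that arc.

We use polynomially many intervals. We may thus assume that (6) holds on all of them, and that $y$ varies by at most $\sqrt{|I|}\log N$ on each.

*Finest phase.* Taking $k=1$, $c=1$ and $I=[0,\lambda_1]$ gives $y(0)$ modulo $\lambda_1$, with error at most $\nu\sqrt{\lambda_1}=o(\lambda_1)$.

*Coarser phases.* For $k<m'$, take $H$ consecutive bins of length $\tau=\lambda_k^2/\nu^2$, starting at age zero. Their total length is at most $N^2$. The population vector of module $k$ in a bin gives $y$ throughout that bin, modulo $\lambda_k$, with error $o(\lambda_k)$.

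Choose real representatives $\tilde y_b$ of these estimates, each as close as possible to the preceding one. Up to errors $o(\lambda_k)$, they all differ from the true positions by the same multiple of $\lambda_k$. Hence $d_b=\tilde y_b-\tilde y_1$ satisfies

$$|y(s)-d_b-y(0)|=o(\lambda_k)\qquad(s\text{ in bin }b).$$

Apply (6) to module $k+1$ on the union of the bins, with $c(s)=\omega(-d_b/\lambda_{k+1})$ in bin $b$. This gives $y(0)$ modulo $\lambda_{k+1}$ with error

$$o(\lambda_k)+O\big(\lambda_{k+1}\log^3N/\sqrt{H\tau}\big)=o(\lambda_k).$$

*Combining the phases.* Since $\lambda_{m'}$ is much larger than the arena, its phase is unambiguous. Each estimate then selects the correct period of the next finer module. After clipping the result to the arena, exceptional events contribute negligibly. The MSE is $O(\nu^2\lambda_1)=O(\nu^5M)$.

*Memory.* The estimate is a function of $O(mH)$ binned population vectors with $c=1$. Round their weights to multiples of $N^{-3}$, and store the resulting integers modulo $N^6$. Except with negligible probability there are at most $2N^2$ spikes. There is then no overflow, and the rounding error is absorbed in (6). This uses $O(mH\log N)$ bits. ∎

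### Recurrent decoder (proof of Theorem 2b)

Take $m=2$ and $H=N$, so that $M=1$. Process the bins from oldest to newest. Store the population vectors of the current bin, the latest representative $\tilde y_b$, and the running sum

$$\sum_b\omega(-\tilde y_b/\lambda_2)\,Z_b,$$

where $Z_b$ is the population vector of module 2 in bin $b$. Multiplying at the end by $\omega(\tilde y_1/\lambda_2)$ gives the sum used above. One further population vector supplies the finest phase. This requires a constant number of registers with $O(\log N)$ bits each. ∎

## SUPPLEMENTAL INFORMATION

We prove Proposition 3 and Theorem 1. For measures, $\|\cdot\|$ denotes the $L^1$ norm, which is twice the total variation distance.

### S1. Displacing modules

Consider experiments in which module $k$ responds to $B_s+o_k(s)$, for deterministic *offsets* $o_k$. The law $P_x$ corresponds to all offsets being equal to $x$. Three operations change the law of the spikes, and hence of $F$, by controlled amounts.

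- **(A)** Adding a vector of $\mathcal L_k$ to $o_k$ costs nothing.
- **(B)** Adding a continuous piecewise linear function $\eta$ with $\eta(0)=0$ to all offsets costs at most $\|\eta'\|_2$. The same holds for a Brownian bridge if $\eta$ vanishes at both ends.
- **(C)** Adding $\eta$ to the offsets of modules with spacing at least $\lambda$ costs at most $C\|\eta\|_2/\lambda$.

Both bounds follow from Pinsker's inequality. In (B), the relative entropy is $\|\eta'\|_2^2/2$ by the Cameron–Martin formula. In (C), given the path, it is at most $\sum_\mu\int(f_\mu-\tilde f_\mu)^2/\tilde f_\mu\,ds$, where $\tilde f_\mu$ is the displaced rate, and (5) applies.

Two Poisson processes can also be coupled to agree except with probability at most the $L^1$ distance between their intensities. Apply (B) with $\eta(s)=z\min(1,s/t)$, and then this coupling on $[0,t]$. We obtain

$$\|P_x-P_{x+z}\|\le|z|/\sqrt t+2t.\tag{7}$$

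The right side equals $1$ when $|z|=t=1/4$. The bound holds for the full spike history, so the two-point argument at the end of S6 gives every decoder an MSE of at least a positive constant.

### S2. A small memory responds almost affinely to most summands

The next lemma uses the link between entropy increments and approximate translation invariance, familiar from random walks on groups (Kaimanovich and Vershik, 1983).

**Lemma 4.** *Let $F_1,\dots,F_n$ be independent elements of an abelian group of order at most $2^H$, and let $F_b'$ be independent copies. There are symmetric subadditive functions $|\cdot|_b$ on the group, with values in $[0,2]$, such that $h_b=\mathbb E|F_b-F_b'|_b^2$ satisfies*

$$\sum_bh_b\le16H.\tag{8}$$

*Moreover, if $|\varphi|\le1$ and $\Phi(u)=\mathbb E\varphi(u+\sum_{c\ne b}F_c)$, then for all group elements $w,u,u_1,\dots,u_J$,*

$$|\Phi(w+u)-\Phi(w)|\le|u|_b,\tag{9}$$

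$$\Big|\sum_{j=1}^J\Phi(w+u_j)-\Phi\Big(w+\sum_{j=1}^Ju_j\Big)-(J-1)\Phi(w)\Big|\le J\sum_{j=1}^J|u_j|_b^2.\tag{10}$$

*Proof.* For a set $S$ of indices, let $F_S=\sum_{c\in S}F_c$ and

$$d_S(u)=\|\operatorname{law}(F_S+u)-\operatorname{law}(F_S)\|.$$

Define $|u|_b^2=\mathbb E_S\,d_S(u)^2$, where $S$ is a uniformly random subset of the indices other than $b$. Symmetry and subadditivity are inherited from $d_S$.

Let $e(p)$ be the expected entropy of $F_S$ when each index belongs to $S$ independently with probability $p$. Differentiating gives

$$e'(p)=\sum_b\mathbb E_S\,I\big(F_b;\,F_b+F_{S\setminus\{b\}}\big).$$

By data processing, $e'$ is nonincreasing. Since $e(0)=0$ and $e(1/2)\le H$, we have $e'(1/2)\le2H$. For $b\notin S$, the triangle inequality and Pinsker's inequality give

$$\mathbb E\,d_S(F_b-F_b')^2\le8\,I(F_b;F_b+F_S).$$

This proves (8).

Convolution contracts the $L^1$ norm, so the left side of (9) is at most $d_S(u)$ for every $S$ omitting $b$. This proves (9). Next, split the indices other than $b$ into $S$ and its complement $S'$. The norm of a convolution is at most the product of the norms, so

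$$|\Phi(w+u+v)-\Phi(w+u)-\Phi(w+v)+\Phi(w)|\le d_S(u)\,d_{S'}(v).$$

Averaging over $S$ and using Cauchy–Schwarz bounds the left side by $|u|_b|v|_b$. Adding the $u_j$ one at a time bounds the left side of (10) by $\sum_{j<j'}|u_j|_b|u_{j'}|_b$, which suffices. ∎

We apply the lemma by dividing the ages into blocks and conditioning on the positions at their endpoints, which we call the *skeleton*. Given the skeleton, the contributions $F_b$ of the blocks to (3) are independent.

### S3. Evenly spread phases

In S3–S5 assume $\Gamma\le N$, and fix $1\le i<m$. Call modules $1,\dots,i$ *fine* and the others *coarse*. Write $\lambda'=\lambda_{i+1}$.

For each fine module, with basis $b_1,b_2$, form the $q^2$ vectors $(n_1b_1+n_2b_2)/q$ with $0\le n_1,n_2<q$. List all sums of one such vector from each fine module as $a_1,\dots,a_J$. Then $J=q^{2i}\le\Gamma$ and $|a_j|\le2m\lambda_i$.

Averaging a tuning curve over the vectors of its own module removes all Fourier modes outside $q\mathbb Z^2$. By (2), every fine cell therefore satisfies, uniformly in $y$,

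$$\sum_{j=1}^Jf_\mu(y+a_j)=J\bar f_\mu+\text{negligible},\tag{11}$$

where $\bar f_\mu$ is its spatial mean rate.

Below we compare collections of spike trains that have the same sum. This device comes from threshold logic (Elgot, 1961).

### S4. Commensurate codes

**Lemma 5.** *Suppose that $\max(1,\lambda_i)\le R\le N$ and $\lambda'\ge R^2\sqrt H\,\Gamma^8$. If $z$ belongs to every fine lattice and $|z|\le2R$, then*

$$\|P_x-P_{x-Jz}\|\le C\Gamma^{-1/2}.$$

*Proof.* Take $n=\lceil H\Gamma^3\rceil$ consecutive blocks of length $\tau=R^2\Gamma^6$, starting at age zero. Treat all older ages as one further block. By (8), one of the first $n$ blocks has $\mathbb Eh_b\le16\Gamma^{-3}$, where the expectation is over the skeleton. Fix this block.

*Step 1: an identity between rates.* Define the following continuous piecewise linear functions of age.

- The first quarter of the block is divided into $J$ equal parts. The function $\psi_j$ rises from 0 to 1 during part $j$ and is constant before and after. Put $\psi=\sum_j\psi_j$.
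- The function $\zeta$ rises from 0 to 1 in the second quarter, equals 1 in the third, and returns to 0 in the fourth. It vanishes elsewhere.
- The function $\kappa$ rises from 0 to 1 in the third quarter and is constant before and after.

Set $\alpha_j=\zeta a_j$ and $\beta_j=\zeta a_j+(\psi_j-\kappa)z$. Both vanish outside the block. For every fine cell, every $y$ and every age in the block,

$$f_\mu(y+\psi z)+\sum_jf_\mu(y+\alpha_j)=f_\mu(y)+\sum_jf_\mu(y+\beta_j)+\text{negligible}.\tag{12}$$

In the first quarter this follows from periodicity, since at most one $\psi_j$ is not an integer. Afterwards $\psi z=Jz$ is a period. In the second and fourth quarters, $\beta_j-\alpha_j$ is also a period. In the third quarter, (11) applies to both sums.

*Step 2: an identity between memories.* Condition on the skeleton. Let $U(\eta)$ be the contribution of the block when $\eta$ is added to the fine offsets only.

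Given the path, generate $J+1$ independent population spike trains for each side of (12). The two pooled intensities differ negligibly for fine cells and are equal for coarse cells. We can therefore couple the two collections so that their pooled spikes agree, except with negligible probability. When they agree, additivity gives

$$U(\psi z)-U(0)=\sum_j\big[U(\beta_j)-U(\alpha_j)\big].\tag{13}$$

*Step 3: the terms on the right are small.* For $\eta=\alpha_j$ or $\beta_j$, apply (B) to the bridge and undo the coarse displacement by (C). The laws of $U(\eta)$ and $U(0)$ then differ by at most

$$\frac{CR(m+\sqrt J)}{\sqrt\tau}+\frac{CmR\sqrt\tau}{\lambda'}\le C\Gamma^{-5/2}.$$

For an independent copy $W$ of $U(0)$, it follows that

$$\mathbb E|U(\eta)-W|_b\le\sqrt{h_b}+C\Gamma^{-5/2}.$$

Use (13), subadditivity and (9), and average over the skeleton. Adding $\psi z$ to the fine offsets changes the law of $F$ by at most $CJ\Gamma^{-3/2}\le C\Gamma^{-1/2}$.

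*Step 4: moving the present position.* By (A), the fine offsets may now be written as $x-Jz+\psi z$. This function equals $x$ beyond age $n\tau$. By (C), giving the coarse modules the same offset costs at most

$$CJR\sqrt{n\tau}/\lambda'\le C\Gamma^{-5/2}.$$

Finally, (B) removes $\psi z$ from all offsets at cost $CJR/\sqrt\tau\le C\Gamma^{-2}$. The resulting law is $P_{x-Jz}$. ∎

### S5. Arbitrary lattices

Without a common period, a displacement leaves a small mismatch between modules at every age. Its effect must be summed over all blocks, so we need a bound proportional to $h_b$ rather than $\sqrt{h_b}$. We first show how to spread trajectories over the vectors $a_j$ while almost preserving their average law.

**Lemma 6.** *Let $g$ be the centered Gaussian density on $\mathbb R^2$ with covariance $\sigma^2I$, and let $|a_j|\le6\sigma/\log^4N$ for all $j$. There is a probability density $\tilde g$ such that $\tilde g(\cdot-a_j)\le2g$ for all $j$, and $\|J^{-1}\sum_j\tilde g(\cdot-a_j)-g\|$ is negligible.*

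*Proof.* Let $T$ average a function over translations by the $a_j$, and let $n=\lceil\log N\rceil$. Fix $1\le k\le n$ and $|\xi|\le2\sigma\log N$. Then $(I-T)^kg(\xi)$ is an average of terms

$$\pm\int_{[0,1]^k}\partial_{t_1}\cdots\partial_{t_k}\,g\Big(\xi-\sum_{l=1}^kt_la_{j_l}\Big)\,dt.$$

For complex $|t_l|\le1+\log N$, the displacement has norm $O(\sigma/\log^2N)$, so the displaced Gaussian has modulus at most $2g(\xi)$. Cauchy's estimate gives

$$|(I-T)^kg(\xi)|\le2(\log N)^{-k}g(\xi).$$

Thus $g_0=\sum_{k=0}^{n-1}(I-T)^kg$ equals $(1+o(1))g$ on this disc. Also $Tg_0=g-(I-T)^ng$ equals $g$ there up to a negligible relative error.

Restrict $g_0$ to $|\xi|\le\sigma\log N$. This leaves $Tg_0$ unchanged on the disc of half that radius. Outside the smaller disc, both $g$ and the image under $T$ of the restricted function have negligible mass. The restricted function therefore has mass $1$ up to a negligible error, and we normalize it to obtain $\tilde g$. The pointwise bound holds because $g(\xi-a_j)=(1+o(1))g(\xi)$ for $|\xi|\le2\sigma\log N$. ∎

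**Lemma 7.** *Let $\max(1,\Gamma\lambda_i)\le\rho\le N$. Starting from any constant offsets, adding a constant vector $v$ to all coarse offsets changes the law of $F$ by at most*

$$\Gamma^3H\,|v|\,\varepsilon,\qquad\text{where }\ \varepsilon=\frac1\rho+\frac\rho{\lambda'}.$$

*Proof.* Fix $|\varphi|\le1$ and a unit vector $e$. It suffices to bound by $\Gamma^3H\varepsilon$ the derivative of $\mathbb E\varphi(F)$ under the coarse displacement $te$, at $t=0$ and at arbitrary constant offsets. Differentiation under the expectation is valid because the rates are smooth and positive and the duration is finite.

*Step 1: localization.* For $n\ge2$, let $\chi_n$ be the tent function of height 1, center $n\rho^2/4$ and half-width $\rho^2/4$. Their sum $\kappa$ vanishes up to age $\rho^2/4$ and equals 1 beyond $\rho^2/2$. A coarse displacement by $e$ is the sum of

- a coarse displacement by $(1-\kappa)e$,
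- a displacement of all modules by $\kappa e$,
- a fine displacement by $-\kappa e$.

By (C) and (B), the first two contribute at most $C\varepsilon$ to the derivative. The third contributes $-\sum_nD_n$, where $D_n$ is the derivative under the fine displacement $t\chi_ne$. Only $O(N^{C_0})$ of these terms are nonzero.

The support of $\chi_n$ is the middle half, or *core*, of a block of length $\rho^2$. For each residue of $n$ modulo 4, these blocks are consecutive. Apply Lemma 4 to each of the four families, with any initial interval as an extra block. We will show that, given the skeleton of its family,

$$|D_n|\le\varepsilon\,\big(2J^2h_n\log^2N+\text{negligible}\big).\tag{14}$$

Averaging over skeletons and using (8) bounds the full derivative by $\varepsilon(C+128\,\Gamma^2H\log^2N)$. This is at most $\Gamma^3H\varepsilon$, since $\Gamma\ge\log^4N$.

*Step 2: a formula for the derivative.* Fix a block and the skeleton. Write $\chi=\chi_n$, and let $\Phi$ be as in Lemma 4 for this block. Let $\zeta$ equal 1 on the core and decrease linearly to 0 at the ends of the block. The bridge decomposes as

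$$Y=Y^\circ+\zeta\xi,\qquad\xi=\|\zeta'\|_2^{-2}\int\zeta'\,dY,$$

where $\xi$ is independent of $Y^\circ$ and has the Gaussian density $g$ with $\sigma^2=\rho^2/8$. Since $\int\chi'\zeta'=0$, a displacement by $t\chi e$ acts only on $Y^\circ$.

A fine displacement is a displacement of the path minus a coarse displacement. Differentiating the Cameron–Martin and Poisson likelihoods therefore gives, for any bounded function $\Psi$ of the spikes in the block,

$$\frac d{dt}\Big|_{t=0}\mathbb E_t[\Psi\mid\xi]=\mathbb E[\Psi S\mid\xi].\tag{15}$$

Here $\mathbb E_t$ refers to the fine displacement $t\chi e$, and

$$S=\int\chi'\,e\cdot dY^\circ-\sum_{\mu\text{ coarse}}\int\chi\,(e\cdot\nabla\log f_\mu)\,(d\mathcal N_\mu-f_\mu\,ds).$$

The process $\mathcal N_\mu$ counts the spikes of cell $\mu$, and each rate is evaluated at the position seen by its module.

By (5), $\mathbb E[S^2\mid\xi]\le C\varepsilon^2$. Let $D(\xi)$ be the derivative (15) when $\Psi$ is $\Phi$ of the block's contribution. Then $|D(\xi)|\le C\varepsilon$ and $D_n=\int D(\xi)g(\xi)\,d\xi$.

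*Step 3: passing to $J$ copies.* Lemma 6 applies, because

$$|a_j|\le2m\rho/\Gamma\le6\sigma/\log^4N.$$

Draw $\xi$ from $\tilde g$, and form the $J$ paths $Y^\circ+\zeta(\xi+a_j)$. Generate conditionally independent spikes along them, with contributions $U_1,\dots,U_J$.

Formula (15) holds for this joint experiment, with one path term in $S$ and the coarse term summed over the copies. By Lemma 6,

$$D_n=\frac1J\,\mathbb E\Big[S\sum_j\Phi(U_j)\Big]+\varepsilon\cdot\text{negligible}.\tag{16}$$

The path term of $S$ is a centered Gaussian with variance $8/\rho^2$. Given the paths, the coarse term is centered, has jumps at most $C/\lambda'$, and has variance at most $CJ\rho^2/\lambda'^2$. Hence $\mathbb ES=0$ and $\mathbb ES^2\le CJ\varepsilon^2$. Since $\rho\ge1$, Bernstein's inequality shows that

$$|S|\le J\varepsilon\log^2N\tag{17}$$

except with negligible probability.

*Step 4: cancellation of the affine part.* Let $W$ be an independent copy of the original block contribution, and put

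$$V=\sum_jU_j-(J-1)W,\qquad\Theta=\sum_j\Phi(U_j)-\Phi(V)-(J-1)\Phi(W).$$

By independence, $\mathbb E[S\Phi(W)]=0$.

By additivity, $V$ depends on the fine spikes of the copies only through their pooled spike trains. On the core, the pooled rates are almost constant, by (11). Replace them there by the constants $J\bar f_\mu$. This can be coupled so that $S$ is unchanged and $V$ changes with negligible probability.

In the modified experiment, a fine displacement supported on the core has no effect. The derivation of (15) still applies, and gives $\mathbb E[S\Phi(V)]=0$ there. By Cauchy–Schwarz, this expectation is $\varepsilon$ times a negligible quantity in the unmodified experiment. We may thus replace $\sum_j\Phi(U_j)$ by $\Theta$ in (16).

By Lemma 6, the law of each $U_j$ is at most twice the law of the original block contribution. Applying (10) with $w=W$ and $u_j=U_j-W$ gives

$$\mathbb E|\Theta|\le2J^2h_n.$$

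Combine this with (17). On the exceptional event, use $|\Theta|\le2J$ and Cauchy–Schwarz. The result is (14). ∎

### S6. Finding a confusable displacement

*Proof of Proposition 3.* Write $M=M_m(K)$. If $M<\Gamma^9$, take $|z|=1/4$ and use (7).

Otherwise $\Gamma^9\le M=(NK)^{2^{-m}}/\sqrt K\le\sqrt N$. For $m\ge2$ this also implies $K\le N$. Define

$$Q=\sqrt K\,\Gamma^8,\qquad R_1=M\Gamma^{-9}\ge1,\qquad R_{i+1}=QR_i^2.$$

Since $QR_m=(QR_1)^{2^{m-1}}\le\sqrt{NK}/\Gamma$, we have $R_m\le\sqrt N\,\Gamma^{-9}$. Every displacement chosen below has length at most $2\Gamma R_m=o(\sqrt N)$ and squared length at least $R_1/\Gamma=M\Gamma^{-10}$. It therefore meets both size requirements. None of the choices depends on $x$ or on the kernel.

*Case 1: $\lambda_1>R_1$.* Take $|z|^2=R_1/\Gamma$. Add $z\min(1,s/R_1)$ to all offsets by (B), and complete the displacement to $z$ by (C). The total cost is

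$$\frac{|z|}{\sqrt{R_1}}+\frac{C|z|\sqrt{R_1}}{\lambda_1}\le C\Gamma^{-1/2}.$$

In the remaining cases, let $p$ be the largest index such that $\lambda_i\le R_i$ for all $i\le p$. Then either $p=m$ or $\lambda_{p+1}>QR_p^2$.

*Case 2: a commensurate code, with $K=H$.* Choose a vector of $\mathcal L_p$ with length between $R_p$ and $2R_p$. If $p=m$, it is a period of the entire code. If $p<m$, Lemma 5 with $i=p$ and $R=R_p$ shows that $J$ times this vector has the required property.

*Case 3: an arbitrary code, with $K=H^4$.* Here $Q=H^2\Gamma^8$. We seek an approximate common period, in the spirit of the static analysis of Vágó and Ujfalussy (2018), with tolerances set by Lemma 7.

Let $\mathcal L_1'$ be an integer multiple of $\mathcal L_1$ with spacing between $R_1$ and $2R_1$. The lattice $\mathcal L_1'\times\mathcal L_2\times\dots\times\mathcal L_p\subset\mathbb R^{2p}$ has covolume at most $4R_1^2\prod_{i=2}^p\lambda_i^2$. Consider the symmetric convex set

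$$|z_1|\le2^{m+1}R_p,\qquad|z_i-z_{i+1}|\le t_i:=\frac{\lambda_{i+1}}{QR_i}\quad(i<p).$$

Because $R_p=R_1\prod_{i<p}(QR_i)$, its volume is $\pi^p4^{m+1}R_1^2\prod_{i=2}^p\lambda_i^2$. This exceeds $2^{2p}$ times the covolume. By Minkowski's convex body theorem, the set contains a nonzero lattice point $(z_1,\dots,z_p)$.

Since $t_i<\lambda_{i+1}$, the equality $z_1=0$ would force every $z_i$ to vanish. Hence $|z_1|\ge R_1$.

Start with all offsets equal to $x$. For $i=1,\dots,p-1$, add $z_i-z_{i+1}$ to the offsets of all modules above $i$. Apply Lemma 7 with $\rho_i=R_iH\Gamma^4$, which lies between $\max(1,\Gamma\lambda_i)$ and $N$. Since $t_i\le R_i$, each step costs at most

$$\Gamma^3H\Big(\frac{R_i}{\rho_i}+\frac{\rho_i}{QR_i}\Big)=\frac2\Gamma.$$

If $p<m$, also add $z_p$ to the offsets of all modules above $p$. We have $|z_p|\le(2^{m+1}+m)R_p$ and $\lambda_{p+1}>QR_p^2$. Lemma 7 with $\rho_p=R_pH\Gamma^4$ bounds the cost by $2(2^{m+1}+m)/\Gamma$.

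Module $k\le p$ now has offset $x+z_1-z_k$, and every other module has offset $x+z_1$. By (A), the resulting law is $P_{x+z_1}$. The total cost is $O(2^m/\Gamma)=o(1)$, so $z=z_1$ has the required property. ∎

*Proof of Theorem 1.* We use Le Cam's two-point argument, with $z$ from Proposition 3. Every estimate $\hat x$ satisfies

$$|\hat x-x|^2+|\hat x-x-z|^2\ge|z|^2/2.$$

The laws $P_x$ and $P_{x+z}$ have common mass at least $1/2$, so the two conditional MSEs sum to at least $|z|^2/4$. For at least half of the positions $x$ in the arena, $x+z$ is also in the arena. Averaging gives

$$\mathrm{MSE}\ge\frac{|z|^2}{16}\ge\frac{M_m(K)}{16\,\Gamma^{10}}.$$

Since $16\,\Gamma^{10}\le(\log N)^{Cm}$, restoring the unit of length proves the theorem. ∎
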